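# Minimax rates for a treatment effect in high-dimensional longitudinal logistic regression depend on the correlation structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classical theory of generalized estimating equations, estimating the within-subject correlation costs nothing to first order. We show that in high dimensions it can change the minimax rate. We study a marginal logistic model with $n$ subjects, a fixed number $m$ of visits, and $d$ well-conditioned sub-Gaussian covariates. The target is the coefficient of a balanced binary treatment that is uncorrelated with the other covariates. These have an $s$-sparse coefficient vector and are either constant or i.i.d. over visits. The conditional correlation matrix is a fixed member of a known family.

We bound the minimax rate above and below by one geometric modulus of that family, assuming $\lambda=s\log d/n\to0$. The lower bounds require $2\le s\le d^{1/3}$ and a feasibility condition on the family. Under equal correlation with an unknown parameter, the rate for estimation and significance testing is $n^{-1/2}+\lambda$. It is at most $n^{-1/2}+\lambda^{3/2}$ if that parameter is known and positive, or under AR(1) with $m\ge3$ and an unknown parameter bounded away from zero and one. The latter rate is sharp for bounded $s$, and improves to $n^{-1/2}$ for Gaussian covariates that are constant over visits.

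## 1. Introduction

Generalized estimating equations (Liang and Zeger (1986)) and quadratic inference functions (Qu, Lindsay and Li (2000)) treat within-subject correlation as a matter of efficiency. Fang, Ning and Li (2020) carried this approach to high dimensions. For a target of fixed dimension, their quadratic decorrelated inference function (QDIF) estimator is asymptotically normal when

$$
(s\vee s')\log d\,\log n=o(n^{1/2}), \tag{1.1}
$$

where $s$ and $s'$ are the sparsities of the regression and decorrelation vectors. This condition is the same for every correlation structure. We ask how far it can be relaxed for binary responses.

The answer differs between equal correlation and AR(1), the two structures in their simulations. Consider a balanced treatment that is uncorrelated with the nuisance covariates, which are constant or i.i.d. over at least three visits. Let the correlation parameter be unknown in a compact subinterval of $(0,1)$, and let $2\le s\le d^{1/3}$. Under equal correlation, root-$n$ inference is possible exactly when $s\log d=O(n^{1/2})$, so (1.1) is sharp up to the factor $\log n$. Under AR(1), $s\log d=O(n^{2/3})$ suffices. It also suffices under equal correlation once the parameter is known. At $s\log d=n^{0.6}$, for example, knowing that one number improves the minimax rate from $n^{-0.4}$ to $n^{-1/2}$.

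The reason is that a nuisance signal of variance up to order $s\log d/n$ can escape detection. It then acts as an unobserved random effect and attenuates the log odds ratio. It also pulls the observed correlation matrix toward the all-ones matrix if the covariates are constant over visits, and toward the identity if they are redrawn. The attenuation can be corrected to the extent that the correlation family cannot imitate this movement. We prove this for general families, through a modulus that appears in both the upper and the lower bound.

The term $s\log d/n$ is familiar from Cai and Guo (2017). In their linear model it comes from unknown correlation among the covariates, and it disappears when the design is known. Cai, Guo and Ma (2023) study optimal confidence intervals for independent binary responses. Neither paper involves within-subject correlation. Attenuation by random effects is classical (Zeger, Liang and Albert (1988), Neuhaus, Kalbfleisch and Hauck (1991)), as is the use of second moments to estimate mean parameters (Prentice and Zhao (1991)).

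Our estimator uses a second-order bias correction. This idea, and the exponent $2/3$ that comes with it, belong to the literature on projected scores and higher-order orthogonality: Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), Bonhomme, Jochmans and Weidner (2024), Bonhomme et al. (2026) and Chetverikov, Sørensen and Tsyvinski (2026). Escanciano and Terschuur (2026) study the variance cost of such corrections, and Jin, Mackey and Syrgkanis (2025) prove structure-agnostic barriers to them in partially linear models. To our knowledge, the dependence of the minimax rate on the correlation family is new.

*Paper organization.* Section 2 introduces the modulus and gives the upper bounds. Section 3 gives the lower bounds. Section 4 treats the common correlation structures. Proofs are in Section 5.

*Notation.* Let $\mu(t)=e^t/(1+e^t)$ and $v=\mu'=\mu(1-\mu)$. The $m\times m$ identity and all-ones matrices are $\mathbf I$ and $\mathbf J$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. Put

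$$
\epsilon=n^{-1/2},\qquad \lambda=\frac{s\log d}{n},\qquad \tau=\epsilon+\lambda .
$$

Throughout, $m\ge2$ is fixed, $n,d\to\infty$ and $\lambda\to0$. The positive constants $c,C$ do not depend on $n,d,s$.

## 2. Inference under a correlation family

### 2.1. The model

We observe $n$ independent copies of $(Y,Z,U_1,\dots,U_m)$. Here $Y\in\{0,1\}^m$, the treatment $Z$ is uniform on $\{-1,1\}$, and $U_j\in\mathbb R^{d-1}$ may include an intercept. Write $X_j=(Z,U_j^T)^T$ and $\beta=(\theta,\gamma^T)^T$. The model is

$$
\mathbb E(Y_j\mid X_1,\dots,X_m)=\mu(X_j^T\beta),\qquad
\operatorname{Corr}(Y\mid X_1,\dots,X_m)=\mathbf R\in\mathcal R . \tag{2.1}
$$

The family $\mathcal R$ is known and may depend on $n$. Higher conditional moments of $Y$ are unrestricted.

**ASSUMPTION 2.1.** For a sufficiently large constant $B$, we have $\|\gamma\|_0\le s$ and $\|\beta\|\le B$. For every $j$ and every unit vector $a$,

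$$
\mathbb E(ZU_j)=0,\qquad \|a^TX_j\|_{\psi_2}\le B,\qquad \mathbb E(a^TX_j)^2\ge 1/B .
$$

We consider two designs, indexed by a matrix $\mathbf G$.

- *Baseline covariates* ($\mathbf G=\mathbf J$): $U_1=\dots=U_m$, as with the genotypes analyzed by Fang, Ning and Li (2020).
- *Fresh covariates* ($\mathbf G=\mathbf I$): $U_1,\dots,U_m$ are i.i.d. given $Z$. Their simulations likewise redraw the covariates at each visit.

Let $\mathcal P_{\mathbf G}(\mathcal R)$ be the class of laws with design $\mathbf G$ that satisfy (2.1) and Assumption 2.1. Let $\mathcal N(\mathcal R)$ be the subclass of $\mathcal P_{\mathbf J}(\mathcal R)$ in which $U_1$ is Gaussian given $Z$.

Fix a null value $\theta_0$, with $B$ large relative to $|\theta_0|$. The *minimax separation* $r_n(\mathcal P)$ is the infimum of those $r$ for which some test of

$$
H_0:\theta=\theta_0\quad\text{versus}\quad H_1:|\theta-\theta_0|\ge r
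$$

has maximal Type I and Type II errors over $\mathcal P$ summing to at most $1/2$. Estimators and confidence intervals yield tests, so lower bounds on $r_n$ apply to them as well.

### 2.2. A modulus of the correlation family

Set $q=1$ if $\mathbf G=\mathbf J$ and $q=2$ if $\mathbf G=\mathbf I$, and let $H=v^{1/q}$. With $\mathbb E_z$ denoting expectation given $Z=z$, define

$$
\bar p_z=\mathbb E_zY_1,\qquad \ell_z(f)=\mathbb E_z\{f(X_1)H(X_1^T\beta)\},\qquad w_z=\ell_z(1)^q .
$$

Let $p_j=\mu(X_j^T\beta)$ and $v_j=v(X_j^T\beta)$. Given the covariates, $Y_jY_k$ has mean $p_jp_k+R_{jk}(v_jv_k)^{1/2}$. Averaging gives, in both designs,

$$
\operatorname{Cov}(Y\mid Z=z)=\bar p_z(1-\bar p_z)\,\mathbf G+w_z(\mathbf R-\mathbf G). \tag{2.2}
$$

The responses thus reveal the product $w_z(\mathbf R-\mathbf G)$, while the size of an undetected signal is encoded in $w_z$. The difficulty of separating the two factors is measured as follows.

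**DEFINITION 1.** The modulus of $\mathcal R$ toward $\mathbf G$ is

$$
\omega(a,x)=\sup\big\{t\in[0,x]:\ \|\mathbf R'-(1-t)\mathbf R-t\mathbf G\|\le a\ \text{ for some }\mathbf R,\mathbf R'\in\mathcal R\big\}.
$$

A fixed compact family is *rigid* if there is a smooth function $\Gamma$, positively homogeneous of degree one on an open cone containing $\mathcal R-\mathbf G$, such that $\Gamma(\mathbf R-\mathbf G)=1$ for all $\mathbf R\in\mathcal R$.

For a rigid family, $t=\Gamma(\mathbf R'-\mathbf G)-\Gamma\{(1-t)(\mathbf R-\mathbf G)\}$. Hence $\omega(a,x)\le Ca$ for small $a$ and $x$.

### 2.3. A corrected estimator

Split the subjects into two halves. On the first, compute the $\ell_1$-penalized logistic regression estimator $\widehat\beta=(\widehat\theta,\widehat\gamma^T)^T$ from the first visit. Let $\mathbb P_z$ denote averaging over subjects in the second half with $Z=z$. Put

$$
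\widehat\eta=X_1^T\widehat\beta,\qquad
\widehat e=\frac{Y_1-\mu(\widehat\eta)}{v(\widehat\eta)},\qquad
\widetilde\ell_z(f)=\mathbb P_z\big[f(X_1)\{H(\widehat\eta)+H'(\widehat\eta)\widehat e\}\big].
$$

Thus $\widetilde\ell_z(f)$ estimates $\ell_z(f)$ from the mean model. We compare it with an estimate from second moments. Let $\widehat{\mathbf A}_z(f)$ have zero diagonal and off-diagonal entries

$$
\widehat A_z(f)_{jk}=
\begin{cases}
-\tfrac12\,\mathbb P_z\{f(X_j)(Y_j-Y_k)^2\},&\mathbf G=\mathbf J,\\[2pt]
\mathbb P_z\{f(X_j)Y_jY_k\}-\mathbb P_z\{f(X_j)Y_j\}\,\mathbb P_zY_k,&\mathbf G=\mathbf I.
\end{cases}
$$

By the calculation behind (2.2), its population version is

$$
\mathbf A_z(f)=\ell_z(f)\,\ell_z(1)^{q-1}(\mathbf R-\mathbf G). \tag{2.3}
$$

For a tuning constant $M$, choose $\widehat w_z>0$ and $\widehat{\mathbf R}_z\in\mathcal R$ such that

$$
\|\widehat{\mathbf A}_z(1)-\widehat w_z(\widehat{\mathbf R}_z-\mathbf G)\|<M\epsilon,\qquad
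|\widehat w_z-\widetilde\ell_z(1)^q|<M\tau . \tag{2.4}
$$

The choice can be made measurably from a countable dense set. If no such pair exists, set $\widehat w_z=1$. Define

$$
\kappa=\frac{(1-2\mu)H'-H''}{2}=
\begin{cases}v^2,&\mathbf G=\mathbf J,\\ v^{1/2}/8,&\mathbf G=\mathbf I,\end{cases}
\qquad
\widehat f(x)=\frac{1/2-\mu(x^T\widehat\beta)}{\kappa(x^T\widehat\beta)},
$$

and, with the convention $0/0=0$,

$$
\widehat b_z=\widehat w_z^{1/q}\,
\frac{\langle\widehat{\mathbf A}_z(\widehat f),\widehat{\mathbf A}_z(1)\rangle}{\|\widehat{\mathbf A}_z(1)\|^2}-\widetilde\ell_z(\widehat f).
$$

Writing $[\cdot]$ for projection onto $[-M\tau,M\tau]$, our estimator is

$$
\widetilde\theta=\widehat\theta+\frac12\sum_{z=\pm1}z\big\{\mathbb P_z\widehat e+[\widehat b_z]\big\}. \tag{2.5}
$$

### 2.4. Theoretical properties

**THEOREM 2.2.** *For each $\alpha\in(0,1)$ there are constants $M,C$, depending only on $\alpha,m,B$, such that the following hold for every family $\mathcal R$ and all large $n$.*

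*(a) Under every law in $\mathcal P_{\mathbf G}(\mathcal R)$, with probability at least $1-\alpha$,*

$$
|\widetilde\theta-\theta|\le C\big\{\epsilon+\omega(C\epsilon,C\lambda)+\lambda^{3/2}\big\}.
$$

*(b) Over $\mathcal N(\mathcal R)$, another estimator satisfies this bound without the term $\lambda^{3/2}$.*

For a rigid family, we can instead take $\widehat w_z=\Gamma\{\widehat{\mathbf A}_z(1)\}$ and omit the projection. Given the first half, $\widetilde\theta$ is then a smooth function of finitely many sample means. Let $\sigma_n^2/n$ be its conditional delta-method variance, and let $\widehat\sigma_n^2$ be the plug-in estimate of $\sigma_n^2$.

**COROLLARY 2.3.** *Let $\mathcal R$ be rigid and $s\log d=o(n^{2/3})$. Along any sequence in $\mathcal P_{\mathbf G}(\mathcal R)$ with $1/\sigma_n=O_{\mathbb P}(1)$, this version of the estimator satisfies $\sqrt n(\widetilde\theta-\theta)/\widehat\sigma_n\rightsquigarrow N(0,1)$.*

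Unlike the validity of QDIF, these results rely on a correctly specified correlation family. The next section shows that some such restriction is unavoidable.

## 3. Lower bounds

Not every correlation matrix is feasible for binary variables, so we need a condition that supplies enough laws. The *partition matrix* of a partition of the visits has $(j,k)$ entry one if $j$ and $k$ share a block, and zero otherwise.

**ASSUMPTION 3.1.** We have $2\le s\le d^{1/3}$. For a constant $c_0>0$, every $\mathbf R\in\mathcal R$ is a convex combination of partition matrices that gives weight at least $c_0$ to $\mathbf I$.

**THEOREM 3.2.** *Under Assumption 3.1, there is $c>0$, depending only on $m,c_0,\theta_0$, such that the following hold for all large $n$.*

*(a) For either design and every fixed $\theta_0$, including $\theta_0=0$,*

$$
r_n\{\mathcal P_{\mathbf G}(\mathcal R)\}\ge
c\Big\{\epsilon+\omega(c\epsilon,c\lambda)+\Big(\frac{\log d}{n}\Big)^{3/2}+\lambda^2\Big\}.
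$$

*(b) If $\theta_0\ne0$, then $r_n\{\mathcal N(\mathcal R)\}\ge c\{\epsilon+\omega(c\epsilon,c\lambda)\}$.*

Up to constants, including those inside $\omega$, Theorems 2.2 and 3.2 agree for the Gaussian class. They agree for $\mathcal P_{\mathbf G}(\mathcal R)$ when $s$ is bounded or when $\lambda^{3/2}\lesssim\epsilon+\omega$. In the remaining cases, we leave open the gap between $(\log d/n)^{3/2}+\lambda^2$ and $\lambda^{3/2}$.

For $\theta_0\ne0$, the laws that produce the term $\omega$ in (a) are of the kind covered by Fang, Ning and Li (2020). The covariate entries and linear predictors are bounded, and $Z$ is independent of the other covariates. The inactive covariates are centered and independent of everything else, so $s'\le s$.

The next result shows that QDIF itself cannot benefit from a rigid family.

**PROPOSITION 3.3.** *Let Assumption 3.1 hold for a fixed $\mathcal R=\{\mathbf R\}$, let $\theta_0\neq0$, and suppose $s\log d/\sqrt n\to\infty$. There is a law $P_*\in\mathcal P_{\mathbf G}(\mathcal R)$, with $\theta=\theta_0$, $\gamma=0$ and bounded covariates, that has the following property. If an estimator satisfies, under $P_*$ and for some fixed $a\in\mathbb R^m$,*

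$$
\check\theta-\theta_0=\frac1n\sum_{i=1}^nZ_i\,a^T\{Y_i-\mu(\theta_0Z_i)\mathbf 1\}+o_{\mathbb P}(n^{-1/2}), \tag{3.1}
$$

*then for every $L>0$,*

$$
\sup_{P\in\mathcal P_{\mathbf G}(\mathcal R)}P\big(\sqrt n\,|\check\theta-\theta|>L\big)\to1 .
$$

At $P_*$ the population decorrelation vectors vanish. The expansion in the proof of Theorem 2.8 of Fang, Ning and Li (2020) therefore has the form (3.1) whenever that theorem applies at $P_*$.

A restriction on how the covariates evolve is also necessary. Let $\mathcal P_{\rm all}(\mathcal R)$ contain all laws that satisfy (2.1) and Assumption 2.1.

**PROPOSITION 3.4.** *Let Assumption 3.1 hold for a fixed $\mathcal R=\{\mathbf R\}$, and let $\lambda(\log n)^3\to0$. For every sufficiently small fixed $\theta_0\ne0$, we have $r_n\{\mathcal P_{\rm all}(\mathcal R)\}\asymp\epsilon+\lambda$.*

## 4. Examples

Let $m\ge3$. In each one-parameter family below, $\rho$ ranges over a fixed nondegenerate compact subinterval of $(0,1)$, or of $(0,1/2)$ for MA(1).

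**COROLLARY 4.1.** *Let $2\le s\le d^{1/3}$. For the entries marked "slow" below, $r_n\{\mathcal P_{\mathbf G}(\mathcal R)\}\asymp n^{-1/2}+\lambda$. For those marked "fast",*

$$
n^{-1/2}+(\log d/n)^{3/2}+\lambda^2\ \lesssim\ r_n\{\mathcal P_{\mathbf G}(\mathcal R)\}\ \lesssim\ n^{-1/2}+\lambda^{3/2}.
$$

| Correlation family | Baseline covariates | Fresh covariates |
|---|---|---|
| Equal correlation, $\rho$ unknown | slow | slow |
| Equal correlation, $\rho\in(0,1)$ known | fast | fast |
| AR(1), $\rho$ unknown | fast | fast |
| MA(1), $\rho$ unknown | fast | slow |
| $\mathbf R=\mathbf I$ known | fast | slow |

*For Gaussian baseline covariates and $\theta_0\ne0$, the slow rate is unchanged and the fast rate is $n^{-1/2}$.*

In the slow cases, root-$n$ inference is possible if and only if $s\log d=O(n^{1/2})$. In the fast cases, $s\log d=O(n^{2/3})$ is sufficient. Over $\mathcal P_{\mathbf G}(\mathcal R)$ this condition is also necessary when $s$ is bounded, so no weaker condition on $s\log d$ alone suffices. For every admissible $s$, the condition $s\log d=O(n^{3/4})$ is necessary over that class.

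## 5. Technical lemmas and proofs

### 5.1. Technical lemmas

The first lemma is known; see Negahban et al. (2012, Section 4.4) and Wainwright (2019, Corollary 9.26 and Theorem 9.36). Centering is not needed, because replacing $(X_1,Y_1)$ by $(-X_1,1-Y_1)$ at random leaves the likelihood unchanged.

**LEMMA 5.1.** *Under (2.1) and Assumption 2.1, take the penalty level to be a sufficiently large multiple of $(\log d/n)^{1/2}$. Then $\|\widehat\beta-\beta\|\le C\lambda^{1/2}$ with probability tending to one, uniformly over the model.*

For a law $\pi$ on $\mathbb R$ and $u\ge0$, define

$$
\Phi_\pi(a,u)=\int\big(\mu(a+\sqrt u\,\xi),\ H(a+\sqrt u\,\xi)\big)\,d\pi(\xi).
$$

**LEMMA 5.2.** *If $H=v$ and $\pi=N(0,1)$, then the restriction of $\Phi_\pi$ to any rectangle $[-C,C]\times[0,C]$ has a Lipschitz inverse.*

*Proof.* Write $\Phi_\pi=(F,F_a)$. Since $F_u=F_{aa}/2$, the Jacobian determinant is $\Delta=\frac12F_a^2\,\partial_a(F_{aa}/F_a)$. For $u>0$, the ratio $F_{aa}/F_a$ is the mean of $1-2\mu(y)$ under the density proportional to $v(y)e^{-(y-a)^2/(2u)}$. Its derivative in $a$ is $\operatorname{Cov}\{1-2\mu(y),y\}/u<0$. At $u=0$ the derivative is $-2v(a)$. Thus $\Delta<0$ everywhere.

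Each level set of $F$ is a graph over $u\ge0$, along which $F_a$ has derivative $\Delta/F_a<0$. Hence $\Phi_\pi$ is injective. An injective $C^1$ map with invertible derivative on a compact convex set has a Lipschitz inverse. □

For either choice of $H$, put

$$
\mathbf D(a)=\begin{pmatrix}\mu'&\mu''/2\\ H'&H''/2\end{pmatrix}(a),\qquad \det\mathbf D=-v\kappa\ne0 .
$$

We have $\mu''=v(1-2\mu)$, $\mu'''=v(1-6v)$ and $\mu''''=v(1-2\mu)(1-12v)$. For $H=v^{1/2}$, we have $H'=H(1-2\mu)/2$, $H''=H(1-8v)/4$ and $H'''=H(1-2\mu)(1-24v)/8$. Using $(1-2\mu)^2=1-4v$, we obtain

$$
\mathbf D^{-1}\binom{0}{-H}=\frac H\kappa\binom{\mu-1/2}{1},\qquad
\Big\{\mathbf D^{-1}\binom{\mu'''}{H'''}\Big\}_1=
\begin{cases}-2(1-3v),&\mathbf G=\mathbf J,\\ -1/2,&\mathbf G=\mathbf I.\end{cases} \tag{5.1}
$$

Since $v\le1/4$, the last quantity never vanishes.

**LEMMA 5.3.** *Let $\pi=\pi_n$ have mean zero, variance $1+o(1)$ and bounded fourth moment. Fix $a_0$, and let $0\le u_0\to0$ and $y\to0$. Suppose that $h=\mathbf D(a_0)^{-1}y$ satisfies $u_0+h_2\ge c\|h\|$. Then, for large $n$, the equation $\Phi_\pi(a_1,u_1)=\Phi_\pi(a_0,u_0)+y$ has a solution with $u_1\ge0$ and*

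$$
(a_1,u_1)=(a_0,u_0)+h+o(\|h\|).
$$

*Proof.* For $g\in\{\mu,H\}$, the $u$-derivative of the corresponding component of $\Phi_\pi$ is

$$
\int\frac{\xi\{g'(a+\sqrt u\,\xi)-g'(a)\}}{2\sqrt u}\,d\pi(\xi).
$$

Taylor's theorem therefore gives $\nabla\Phi_\pi=\mathbf D(a_0)+o(1)$ on shrinking neighborhoods of $(a_0,0)$ in $\{u\ge0\}$. On such a neighborhood, the map

$$
h'\mapsto h'-\mathbf D(a_0)^{-1}\big\{\Phi_\pi((a_0,u_0)+h')-\Phi_\pi(a_0,u_0)-y\big\}
$$

has Lipschitz constant $\delta_n\to0$ and sends $0$ to $h$. By hypothesis, the closed ball of radius $2\delta_n\|h\|$ about $h$ lies in its domain. The map sends this ball into itself, and its fixed point is the required solution. □

We next construct the least favorable laws. Represent each $\mathbf R\in\mathcal R$ by a random partition as in Assumption 3.1. Assigning one independent Bernoulli$(p)$ variable to each block gives a law $Q_{p,\mathbf R}$ on $\{0,1\}^m$. It has means $p$, correlation $\mathbf R$, and cell probabilities at least $c_0\min(p,1-p)^m$. Put $p_0=\mu(\theta_0)$ and $v_0=v(\theta_0)$.

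Let $Z$ be independent of a pair $(Y^\circ,V)$, where $V$ is an $m\times(d-1)$ matrix with centered rows $V_j$. Set $U_j=ZV_j$. Set $Y=Y^\circ$ if $Z=1$, and $Y=\mathbf 1-Y^\circ$ otherwise. If, given $V$, the vector $Y^\circ$ has means $\mu(\theta+\gamma^TV_j)$ and correlation $\mathbf R$, then (2.1) holds and $\mathbb E(ZU_j)=0$. It is thus enough to construct $(Y^\circ,V)$.

Fix $1\le k\le s$ and a small constant $c_*$, and let

$$
x=c_*\,\frac{k\log d}{n},\qquad E=\{\zeta\in\mathbb R^m:\|\zeta\|_\infty\le x^{-1/4}\}.
$$

Start from a *base law* under which the columns of $V$ are independent, with centered, uniformly sub-Gaussian entries of variance one. Suppose that a *pool* of $\lfloor d/3\rfloor$ columns are identically distributed. Form $k$ disjoint groups of $b=\lfloor d/(3k)\rfloor$ pool columns, and let $S$ contain one uniformly chosen column from each group. Let $\zeta$ be $k^{-1/2}$ times the sum of the columns in $S$. Reweight the base law by a density $D(\zeta)$.

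Finally, let $O=(O_1,\dots,O_m)$ be an observed, finitely valued label independent of $V$, and put

$$
\eta_j=a(O_j)+u(O_j)^{1/2}\zeta_j . \tag{5.2}
$$

The label is constant except in one step below. When it is constant, $\eta_j=\theta+\gamma^TV_j$ with $\theta=a$ and $\gamma=(u/k)^{1/2}\mathbf 1_S$.

The next lemma combines a moment representation in the manner of Bahadur (1961) with the second-moment method used in sparse detection (Ingster, Tsybakov and Verzelen (2010)).

**LEMMA 5.4.** *Let Assumption 3.1 hold, and let $\mathbf R,\mathbf R_0\in\mathcal R$ satisfy $\|\mathbf R-\mathbf R_0\|\to0$. Suppose that*

$$
|a-\theta_0|\le c_1,\qquad u\le C_1x,\qquad D\le2,\qquad \mathbb E_{\rm base}(D-1)^2\le C_1x .
$$

*Suppose also that either $\zeta\in E$ almost surely or $\eta_1=\dots=\eta_m$ almost surely. If $c_1$ is small enough, and $c_*$ is small enough given $C_1$, then for large $n$ there is a conditional law $Q(\cdot\mid O,\zeta)$ for $Y^\circ$ with the following properties.*

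*(i) It has means $\mu(\eta_j)$ and correlation $\mathbf R$.*

*(ii) Its average $\bar Q(\cdot\mid O)$ over $\zeta$ has cell probabilities at least $c$. Its mixed moments of order three and higher equal those of $Q_{p_0,\mathbf R_0}$.*

*(iii) Let $P^\circ$ be the law under which $Y^\circ\sim\bar Q(\cdot\mid O)$ and $V$ has the base law, independently of $(O,Y^\circ)$. The mixture over $S$ of the laws of $n$ observations is within $o(1)$ of $(P^\circ)^n$ in total variation.*

*Proof.* Condition on $O$. A signed measure of mass one on $\{0,1\}^m$ is an affine function of its moments $M_A=\mathbb E\prod_{j\in A}Y_j^\circ$, $A\ne\emptyset$, and these can be prescribed freely. Markov's inequality for fourth moments gives $\mathbb P(E^c)\le Cx$.

Off $E$ the $\eta_j$ coincide, and we take $Q=Q_{\mu(\eta_1),\mathbf R}$. On $E$, prescribe the first and second moments by (i). For $|A|\ge3$, prescribe the constant value

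$$
M_A=\frac{M_A(Q_{p_0,\mathbf R_0})-\mathbb E\{1_{E^c}M_A(Q)\}}{\mathbb P(E)}=M_A(Q_{p_0,\mathbf R_0})+O(x).
$$

On $E$ we have $|\eta_j-\theta_0|\le c_1+O(x^{1/4})$. All the moments are therefore within $Cc_1+o(1)$ of those of $Q_{p_0,\mathbf R_0}$. For small $c_1$ they define a probability law whose cells are at least $c$. This proves (i) and (ii).

On $E$, the law $Q$ is a Lipschitz function of $(\eta_1,\dots,\eta_m)$. Hence

$$
\mathbb E\|Q-\bar Q\|^2\le\mathbb E\|Q(\cdot\mid O,\zeta)-Q(\cdot\mid O,0)\|^2\le Cx .
$$

The likelihood ratio of one observation with respect to $P^\circ$ is $L_S=D(\zeta)Q(Y^\circ\mid O,\zeta)/\bar Q(Y^\circ\mid O)$. The last display and the assumptions on $D$ give $\mathbb E^\circ(L_S-1)^2\le C_2x$, where $C_2$ does not depend on $c_*$.

Given $(O,Y^\circ)$, the ratio $L_S$ is a symmetric function of $k$ i.i.d. columns and has mean one. Two copies of a symmetric function of $k$ i.i.d. variables that share $l$ arguments have covariance at most $l/k$ times their variance (Hoeffding (1948, Theorem 5.1)). Consequently,

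$$
\mathbb E^\circ L_SL_{S'}\le1+C_2x\,|S\cap S'|/k .
$$

For independent $S$ and $S'$, the overlap is Binomial$(k,1/b)$. If $C_2c_*\le1/6$, the second moment of the mixture likelihood ratio is at most

$$
\mathbb E\,d^{|S\cap S'|/6}\le\exp(kd^{1/6}/b)\le\exp(Cd^{-1/6})\to1 .
$$

This proves (iii). □

### 5.2. Proof of main results

**PROOF OF THEOREM 2.2.** Condition on the first half and on the event in Lemma 5.1. Put $\delta=X_1^T(\beta-\widehat\beta)$ and

$$
e=\mathbb E(\widehat e\mid X_1)=\frac{\mu(\widehat\eta+\delta)-\mu(\widehat\eta)}{v(\widehat\eta)} .
$$

In each treatment arm, $\widehat\eta$ and $\delta/\lambda^{1/2}$ are uniformly sub-Gaussian. Since $1/v(t)\le4e^{|t|}$, every variable averaged in Section 2.3 has bounded moments of each fixed order. By Chebyshev's inequality, with probability at least $1-\alpha/2$ all these averages are within $C\epsilon$ of their means. We work on this event.

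The third derivatives of $\mu$ and $H$ are bounded, so

$$
\begin{aligned}
e&=\delta+\{\tfrac12-\mu(\widehat\eta)\}\delta^2+O\{|\delta|^3/v(\widehat\eta)\},\\
H(\widehat\eta+\delta)-H(\widehat\eta)-H'(\widehat\eta)e&=-\kappa(\widehat\eta)\delta^2+O\{|\delta|^3/v(\widehat\eta)\}.
\end{aligned} \tag{5.3}
$$

Let $b_z$ be the $\mathbb E_z$-mean of $\widehat f(X_1)$ times the left side of the second line. The definition of $\widehat f$ makes the quadratic terms cancel in $\mathbb E_ze+b_z$. By the Cauchy–Schwarz inequality,

$$
|b_z|\le C\lambda,\qquad \mathbb E_ze+b_z=\mathbb E_z\delta+O(\lambda^{3/2}). \tag{5.4}
$$

Moreover, $\mathbb E(ZU_1)=0$ gives

$$
\tfrac12\sum_z z\,\mathbb E_z\delta=\mathbb E(Z\delta)=\theta-\widehat\theta . \tag{5.5}
$$

We next bound the error of $\widehat w_z$. We have $c\le w_z\le1/4$, and (5.3) gives $|\widetilde\ell_z(1)^q-w_z|\le C\tau$. For large $M$, the true pair $(w_z,\mathbf R)$ therefore satisfies (2.4). It follows that

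$$
\|\widehat w_z(\widehat{\mathbf R}_z-\mathbf G)-w_z(\mathbf R-\mathbf G)\|\le2M\epsilon,\qquad|\widehat w_z-w_z|\le2M\tau .
$$

Divide by $\max(\widehat w_z,w_z)$ and apply Definition 1 with $t=|\widehat w_z-w_z|/\max(\widehat w_z,w_z)$. This yields

$$
|\widehat w_z-w_z|\le C\,\omega(C\epsilon,C\tau). \tag{5.6}
$$

Let $r=\|\mathbf R-\mathbf G\|$. If $r$ exceeds a large multiple of $\epsilon$, then (2.3) shows that the ratio in $\widehat b_z$ equals $\ell_z(\widehat f)/\ell_z(1)+O(\epsilon/r)$. In that case,

$$
|\widehat b_z-b_z|\le C\{\epsilon+\epsilon/r+|\widehat w_z-w_z|\}.
$$

For large $M$ we have $|b_z|\le M\tau$. The projection then cannot increase the error, and it caps the error at $2M\tau$. Hence, for every $r\ge0$,

$$
\big|[\widehat b_z]-b_z\big|\le C\{\epsilon+\min(\tau,\epsilon/r)+|\widehat w_z-w_z|\}.
$$

Taking $\mathbf R'=\mathbf R$ in Definition 1 gives $\min(\tau,\epsilon/r)\le\omega(\epsilon,\tau)$. Considering $\lambda\le\epsilon$ and $\lambda>\epsilon$ separately gives $\omega(C\epsilon,C\tau)\le2C\epsilon+\omega(C\epsilon,2C\lambda)$. Together with (5.4)–(5.6), these bounds prove (a).

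For (b), $X_1^T\beta$ has a law $N(a_z,u_z)$ in arm $z$. The pair $(a_z,u_z)$ lies in a rectangle determined by $B$, and $\theta=(a_1-a_{-1})/2$. Also $\Phi_{N(0,1)}(a_z,u_z)=(\bar p_z,w_z)$. Let $(\widehat a_z,\widehat u_z)$ minimize the distance between $\Phi_{N(0,1)}$ and $(\mathbb P_zY_1,\widehat w_z)$ over the rectangle. By Lemma 5.2 and (5.6), the estimator $(\widehat a_1-\widehat a_{-1})/2$ satisfies the claim. □

**PROOF OF COROLLARY 2.3.** Condition as above. We can write $\widetilde\theta=\widehat\theta+g(\bar T)$, where $\bar T$ averages i.i.d. vectors of fixed dimension, including the arm indicators, with uniformly bounded fourth moments. Rigidity keeps $\|\mathbf R-\mathbf G\|$ away from zero. Thus $g$ has bounded first and second derivatives in a ball of fixed radius about $\mathbb E\bar T$.

Since $\Gamma\{\mathbf A_z(1)\}=w_z$, equations (5.4) and (5.5) give $\widehat\theta+g(\mathbb E\bar T)=\theta+O(\lambda^{3/2})=\theta+o(\epsilon)$. Lyapunov's theorem, the delta method and consistency of the sample covariance complete the proof. □

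**PROOF OF THEOREM 3.2.** For each term we construct two mixtures, with $\theta=\theta_0$ and $\theta=\theta_1$, at total variation distance at most $1/3$. This implies $r_n\ge|\theta_1-\theta_0|$. The largest of the four bounds is at least a quarter of their sum.

We specify designs by a scalar law $\nu$ and a scalar density $D_1$. For $\mathbf G=\mathbf J$, a column repeats one draw from $\nu$, and $D=D_1(\zeta_1)$. For $\mathbf G=\mathbf I$, a column consists of independent draws, and $D=\prod_jD_1(\zeta_j)$. Let $\pi$ be the resulting law of $\zeta_1$. *Truncation* means taking $D_1$ proportional to the indicator of $[-x^{-1/4},x^{-1/4}]$. This meets the conditions on $D$ in Lemma 5.4.

All these designs satisfy Assumption 2.1. Indeed, $D\le2$ preserves sub-Gaussianity, and by Cauchy–Schwarz the reweighting changes the second moment of each unit linear form by $O(x^{1/2})$. The rows remain centered because $\pi$ will be centered and the columns in $S$ are exchangeable.

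*Step 1: the term $\epsilon$.* Take $\gamma=0$ and $Y^\circ\sim Q_{\mu(\theta),\mathbf R}$. The cell probabilities are Lipschitz in $\theta$ and bounded below near $\theta_0$. For $\theta_1=\theta_0+c\epsilon$, the $\chi^2$ divergence per observation is at most $Cc^2/n$. This suffices for small $c$.

*Step 2: the term $\omega$ when $\theta_0\ne0$.* Take $k=s-1$, so that $x\ge c_*\lambda/2$. For (a), let $\nu$ be uniform on $[-\sqrt3,\sqrt3]$ and truncate. For (b), let $\nu=N(0,1)$ and $D=1$. We may assume $\omega(c\epsilon,x)>0$. Choose $t\in[\omega(c\epsilon,x)/2,\,x]$ and $\mathbf R,\mathbf R'\in\mathcal R$ such that

$$
\|\mathbf R'-(1-t)\mathbf R-t\mathbf G\|\le c\epsilon . \tag{5.7}
$$

Put $t'=1-(1-t)^{1/q}\asymp t$. For any fixed $a_0$, Lemma 5.3 with $u_0=0$ and (5.1) give $(a_1,u_1)$ satisfying

$$
\begin{aligned}
\Phi_\pi(a_1,u_1)&=\big(\mu(a_0),\,(1-t)^{1/q}H(a_0)\big),\\
(a_1-a_0,\,u_1)&=t'\,\frac{H(a_0)}{\kappa(a_0)}\big(\mu(a_0)-\tfrac12,\,1\big)+o(t).
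\end{aligned} \tag{5.8}
$$

Take $a_0=\theta_0$ and $\theta_1=a_1$. Then $|\theta_1-\theta_0|\asymp t$ and $u_1\le Cx$.

Apply Lemma 5.4 with $\mathbf R_0=\mathbf R'$ to $(a,u,\mathbf R)=(\theta_0,0,\mathbf R')$ and to $(\theta_1,u_1,\mathbf R)$. Both averaged laws $\bar Q$ have means $p_0$, and they share all moments of order three and higher. By (2.2) and (5.8), their correlation matrices are $\mathbf R'$ and $(1-t)\mathbf R+t\mathbf G$. By (5.7), their $\chi^2$ divergence is at most $Cc^2/n$. Lemma 5.4(iii) then bounds the distance between the mixtures by $1/3$ for small $c$. With Step 1, this proves (b).

*Step 3: the term $\omega$ when $\theta_0=0$.* Keep the uniform design and the triple $(t,\mathbf R,\mathbf R')$ from Step 2. Let $O_j$ equal $2$ with probability $1/3$ and $-1$ otherwise. The labels are equal over visits if $\mathbf G=\mathbf J$ and independent if $\mathbf G=\mathbf I$. For a small constant $\iota>0$, set $a_0(o)=\iota o$ and obtain $(a_1(o),u_1(o))$ from (5.8).

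Apply Lemma 5.4 with $\mathbf R_0=\mathbf R'$ to $(a_0,0,\mathbf R')$ and to $(a_1,u_1,\mathbf R)$. Given $O$, both averaged laws have means $\mu\{a_0(O_j)\}$. Their correlations are again $\mathbf R'$ and $(1-t)\mathbf R+t\mathbf G$. For $\mathbf G=\mathbf I$, this follows because the covariance of visits $j\ne l$ is $R_{jl}\,\mathbb E\{H(\eta_j)\mid O\}\,\mathbb E\{H(\eta_l)\mid O\}$. The two mixtures are therefore close, as in Step 2.

To place these laws in the model, apply the same transformation under both hypotheses. Replace one column outside the pool by $O$, and multiply the remaining entries of row $j$ by $\{u_1(O_j)/t\}^{1/2}$. These factors lie between positive constants, so Assumption 2.1 is preserved. Every function of a two-valued label is affine. Hence (5.2) is linear in the new covariates, with at most $k+1=s$ nonzero nuisance coefficients.

Since $\mathbb EO_j=0$, the two treatment coefficients are $0$ and

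$$
\theta_1=\mathbb E\,a_1(O_1)=\frac{t'}3\{\varphi(2\iota)-2\varphi(\iota)\}+o(t),\qquad \varphi=\frac{(\mu-1/2)H}{\kappa}.
$$

Here $\varphi(a)=\sinh a$ for $\mathbf G=\mathbf J$, and $\varphi(a)=4\tanh(a/2)$ for $\mathbf G=\mathbf I$. These odd functions are strictly convex and strictly concave on $(0,\infty)$, respectively. Thus $|\theta_1|\asymp t$.

*Step 4: the remaining terms.* Let $g(\xi)=\frac12(5\xi^3-3\xi)1\{|\xi|\le1\}$. With respect to Lebesgue measure, $g$ is orthogonal to $1,\xi,\xi^2$, and $\int\xi^3g=4/35$. For the perturbed law $d\pi'=d\pi+\varsigma g\,d\xi$, Taylor's theorem gives

$$
\Phi_{\pi'}(\theta_0,x)-\Phi_\pi(\theta_0,x)=\tfrac{2}{105}\,\varsigma x^{3/2}\{(\mu''',H''')(\theta_0)+o(1)\}.
$$

By Lemma 5.3 with $u_0=x$ and (5.1), there are $\theta_1$ and $u_1\sim x$ such that

$$
\Phi_\pi(\theta_1,u_1)=\Phi_{\pi'}(\theta_0,x),\qquad|\theta_1-\theta_0|\asymp\varsigma x^{3/2}.
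$$

Use $(\theta_0,x,\pi')$ under the null and $(\theta_1,u_1,\pi)$ under the alternative, with a common $\mathbf R=\mathbf R_0$. By (2.2) and Lemma 5.4(ii), the two averaged laws coincide. It remains to realize $\pi$ and $\pi'$ over a common base law, which we do in two ways.

First, take $k=s$ and $\nu=N(0,1)$. Let $\pi$ be the truncated normal law and let $\varsigma=x^{1/2}$. The densities of both $\pi$ and $\pi'$ with respect to $N(0,1)$ meet the conditions of Lemma 5.4. The separation is of order $x^2\asymp\lambda^2$.

Second, take $k=1$ and $D=1$. Let $\pi$ be uniform on $[-\sqrt3,\sqrt3]$ and let $\varsigma=1/4$. Let the base law contain one pool generated by $\pi'$ and another generated by $\pi$. The null selects its active column from the first pool, and the alternative from the second. The separation is of order $(\log d/n)^{3/2}$.

In both cases, Lemma 5.4(iii) shows that the mixtures are at distance $o(1)$. □

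**PROOF OF PROPOSITION 3.3.** Let $P_*$ have the uniform base design of Step 2, with $Y^\circ\sim Q_{p_0,\mathbf R}$ independent of $V$. Fix $h>0$ and put $t=h\epsilon$, which is at most $x$ for large $n$. Apply (5.8) with $a_0=\theta_0$, and Lemma 5.4 with $\mathbf R_0=\mathbf R$. We obtain a mixture of laws in the model with $\sqrt n|\theta_1-\theta_0|\ge ch$.

This mixture is within $o(1)$ of a product law $P_h^n$. Under $P_h$, the vector $Y^\circ$ has means $p_0$, and $\chi^2(P_h,P_*)\le Ch^2/n$. Hence $P_h^n$ is contiguous to $P_*^n$, and (3.1) also holds under $P_h^n$. The summands in (3.1) equal $a^T(Y_i^\circ-p_0\mathbf 1)$, so they are bounded and centered under $P_h$. For $ch>L$, Chebyshev's inequality bounds the mixture probability of $\{\sqrt n|\check\theta-\theta_1|\le L\}$ by $C/(ch-L)^2+o(1)$. Now let $h\to\infty$. □

**PROOF OF PROPOSITION 3.4.** For the upper bound, delete $[\widehat b_z]$ from (2.5) and use (5.4) and (5.5), which involve only the first visit. The lower bound of order $\epsilon$ is Step 1.

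For the lower bound of order $\lambda$, take $k=s$, $u=x$, and columns with law $N(0,\mathbf K)$ for a correlation matrix $\mathbf K$ to be chosen. Define $\theta_1$ by $\mathbb E\mu(\theta_1+\sqrt x\,\zeta_1)=p_0$. Then $\theta_1-\theta_0=(p_0-\frac12)x+o(x)$.

Let $p_j$ and $v_j$ be $\mu$ and $v$ evaluated at $\theta_1+\sqrt x\,\zeta_j$, so that $\mathbb Ev_j=v_0-\operatorname{Var}(p_j)$. Uniformly in $K_{jl}\in[-1,1]$,

$$
\operatorname{Cov}(p_j,p_l)=v_0^2xK_{jl}+O(x^{3/2}),\qquad
\tfrac12\mathbb E(v_j^{1/2}-v_l^{1/2})^2=v_0(\tfrac14-v_0)x(1-K_{jl})+O(x^{3/2}).
$$

The averaged covariance prescribed by (2.1) for $j\ne l$ is therefore

$$
R_{jl}\,\mathbb E(v_jv_l)^{1/2}+\operatorname{Cov}(p_j,p_l)
=v_0R_{jl}+\frac{v_0x}{4}\big[K_{jl}\{4v_0+(1-4v_0)R_{jl}\}-R_{jl}\big]+O(x^{3/2}).
$$

By the intermediate value theorem, it equals $v_0R_{jl}$ for some

$$
K_{jl}=\frac{R_{jl}}{4v_0+(1-4v_0)R_{jl}}+O(x^{1/2}).
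$$

For small $\theta_0$, the matrix $\mathbf K$ is close to $\mathbf R\succeq c_0\mathbf I$, so it is a correlation matrix.

Now take $D$ proportional to $1_E$. This changes the averaged first and second moments by $O\{\exp(-x^{-1/2}/2)\}=o(1/n)$. By Lemma 5.4 with $\mathbf R_0=\mathbf R$, the resulting mixture is at distance $o(1)$ from the product law with $\theta=\theta_0$, $\gamma=0$ and $Y^\circ\sim Q_{p_0,\mathbf R}$. □

**PROOF OF COROLLARY 4.1.** We first check Assumption 3.1. Equal correlation is $(1-\rho)\mathbf I+\rho\mathbf J$. AR(1) arises by joining adjacent visits independently with probability $\rho$. MA(1) gives weight $\rho$ to each of the two alternating matchings of adjacent visits, and weight $1-2\rho$ to $\mathbf I$.

In each slow case, some $\mathbf R\in\mathcal R$ satisfies $(1-t)\mathbf R+t\mathbf G\in\mathcal R$ for all small $t$. Hence $\omega(a,x)=x$ for small $x$.

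Each fast case is rigid, with the following choices of $\Gamma(\mathbf L)$.

- For known $\mathbf R\ne\mathbf G$, take $\langle\mathbf L,\mathbf R-\mathbf G\rangle/\|\mathbf R-\mathbf G\|^2$.
- For MA(1) with $\mathbf G=\mathbf J$, take $-L_{13}$.
- For AR(1) with $\mathbf G=\mathbf J$, take $L_{12}^2/(L_{13}-2L_{12})$.
- For AR(1) with $\mathbf G=\mathbf I$, take $L_{12}^2/L_{13}$.

Thus $\omega(a,x)\le Ca$ in these cases. Theorems 2.2 and 3.2 give the stated rates. □
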